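# The Error Floor of Distributed Stochastic Gradient Descent with Random Staleness: Constant Staleness Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous stochastic gradient descent (ASGD) avoids waiting for stragglers, but its stale gradients raise the error floor. The mean staleness is fixed by the protocol, whereas the staleness distribution depends on the hardware and is seldom known. How large can the error floor be when only the mean is given? In this paper, the question is answered exactly in the stochastic delay differential equation (SDDE) model. Along a Hessian eigenvector with eigenvalue $v$, any staleness distribution with mean $\bar\tau<\pi/(2v)$ multiplies the staleness-free error floor by at most $\tan(\pi/4+v\bar\tau/2)$, with equality only for constant staleness. This follows from a stronger law: for every distribution, the arctangent of this factor is a $\bar\tau/2$-Lipschitz function of $v$. The proof combines a maximum principle for the stationary covariance with an exact sensitivity formula. The result is then carried over to the algorithm on quadratic objectives. With Poisson gradient arrivals, constant delay is exactly the worst case at finite learning rates, even with state-dependent gradient noise. With independent step staleness, the bound holds after adding three to the mean. For a fixed pool of workers, it holds in the limit of many workers.

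**Index Terms**—Asynchronous distributed optimization, stochastic gradient descent, gradient staleness, error floor, stochastic delay differential equations, distributed delay.

## I. Introduction

Large learning models are commonly trained by stochastic gradient descent (SGD) on many workers. In synchronous training, the slowest worker sets the pace. Asynchronous SGD (ASGD) applies each gradient as soon as it arrives. This saves wall-clock time, but the gradients are stale, and the error left after a long run with a fixed learning rate is larger [1]. This residual error is called the error floor.

Bound-type analyses of ASGD cover fixed delays [2], and also give guarantees in terms of the average delay or the number of workers [3]–[5]. They apply to broad classes of objectives, but determine the admissible learning rate and the error only up to constant factors. On quadratic objectives, the expected iterate can be studied exactly [6], [7]. In particular, it was observed numerically in [7], for two families of delay distributions, that the largest stable learning rate is inversely proportional to the mean delay.

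Continuous approximations offer a more precise description [8], [9]. In the SDDE framework of Yu, Chen, and Poor [9], a constant staleness $\tau$ multiplies the error floor along an eigenvalue $v$ by
$$\frac{1+\sin v\tau}{\cos v\tau}=\tan\Big(\frac\pi4+\frac{v\tau}2\Big),\qquad v\tau<\frac\pi2, \tag{1}$$
a formula that goes back to Küchler and Mensch [10]. It is also shown in [9] that with $K$ workers and group size $B$, the mean step staleness is $K-B$, whatever the distribution of the computation times. Together, these two facts raise a question. Does the mean staleness, which the designer controls, also control the error floor when the staleness is random?

The closest results concern stability. Krisztin [11] proved that $v\bar\tau<\pi/2$ ensures stability for every delay distribution with mean $\bar\tau$. Bernard and Crauste [12] extended the comparison with a constant delay to equations that have an undelayed term. These results locate the characteristic roots, but give no bound on the variance. The existence of stationary solutions is characterized in [13], and second moments are bounded in [14] with constants that depend on the delay distribution. Lafuerza and Toral [15] observed in a birth–death model that fluctuations decrease as a gamma-distributed delay is widened. To our knowledge, no sharp variance bound for general delay distributions has been given.

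The contributions of this paper are as follows.

- We prove that Eq. (1), evaluated at the mean staleness, bounds the error floor of the SDDE for every staleness distribution, and that only constant staleness attains it. We also find the exact range of error floors with a given mean. The finiteness of the bound alone recovers the $\pi/2$ stability criterion.
- We prove a Lipschitz law that holds at all learning rates. It converts one measured error floor into a stability margin.
- We transfer the result to three models of the algorithm: Poisson gradient arrivals, independent step staleness, and a fixed pool of workers. This yields distribution-free rules for the learning rate and the number of workers.

Section II describes the model, and Section III proves the main theorem. Section IV treats the algorithms and their parameters. Section V evaluates examples, and Section VI concludes.

## II. System Model

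### A. ASGD and Its Continuous Approximation

As in [9], the objective is $f(\mathbf x)=\frac12\mathbf x^T\mathbf V\mathbf x$, in which $\mathbf V=\mathrm{diag}(v_1,\dots,v_N)$ and $0<v_1\le\dots\le v_N$. Along a coordinate with eigenvalue $v$, ASGD performs
$$x[n+1]=x[n]-\eta\big(v\,x[n-\breve\tau_n]+w_n\big). \tag{2}$$
Here $\eta$ is the learning rate, $\breve\tau_n$ is the step staleness, and $x[n]=x_0$ for $n\le0$. Unless stated otherwise, the gradient noises $w_n$ are independent and identically distributed (i.i.d.) with mean zero and variance $\breve\sigma^2>0$, and are independent of the timing.

In the continuous approximation, each update takes time $\eta$, and the staleness is $\tau=\eta\breve\tau$.

*Assumption 1:* The staleness $\tau$ is a nonnegative random variable with finite mean $\bar\tau$.

Let $(A\varphi)(t)=\mathbb E\{\varphi(t-\tau)\}$, where the expectation is over $\tau$ only. Many gradients arrive in a short interval, so the drift is averaged over the staleness distribution; see [16] and the treatment of uniform staleness in [9]. The SDDE is therefore
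$$\mathrm dx(t)=-v\,(Ax)(t)\,\mathrm dt+\sigma\,\mathrm dW(t), \tag{3}$$
in which $W$ is a standard Wiener process, $\sigma^2=\eta\breve\sigma^2$, and $x(t)=x_0$ for $t\le0$. Section III takes Eq. (3) as the model. The three theorems of Section IV are proved for the algorithms themselves.

### B. The Fundamental Solution and the Error Floor

**Definition 1.** The fundamental solution $y$ is given by $y(t)=0$ for $t<0$ and $y(t)=1-v\int_0^t(Ay)(s)\,\mathrm ds$ for $t\ge0$. Its Laplace transform is $1/\chi$, where
$$\chi(s)=s+v\,\mathbb E\{e^{-s\tau}\}.$$
The gain $v>0$ is *stable* if $\chi$ has no zero with $\mathrm{Re}\,s\ge0$.

We use two standard facts [17, Ch. 3]. First, $y$ is integrable if and only if $v$ is stable. In that case $y'=-vAy$ is also integrable, so $y$ is bounded and tends to zero. Second, if $\varphi$ vanishes on $(-\infty,0)$ and $\varphi'=-vA\varphi+b$ on $(0,\infty)$, then
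$$\varphi=\varphi(0)\,y+y*b. \tag{4}$$

Accordingly, the solution of Eq. (3) is $x(t)=x_d(t)+\sigma\int_0^ty(t-s)\,\mathrm dW(s)$. Its deterministic part is $x_d=x_0(y-v\,y*\bar F)$, with $\bar F(u)=\Pr\{\tau>u\}$. This part tends to zero when $v$ is stable.

**Definition 2.** The *inflation factor* is
$$\Gamma(v)=2v\int_0^\infty y(t)^2\,\mathrm dt\in(0,\infty],\qquad \Gamma(0)=1 .$$

**Lemma 1.**

(a) $\Gamma(v)<\infty$ if and only if $v$ is stable, and the stable gains form an open set.

(b) Every $v>0$ with $v\bar\tau<1$ is stable, and $\Gamma(v)\to1$ as $v\to0$.

(c) If stable gains $v_n$ converge to an unstable gain $v>0$, then $\Gamma(v_n)\to\infty$.

*Proof:* By Assumption 1, $\chi$ is Lipschitz on the imaginary axis. A zero on that axis therefore forces $\int|\chi(i\omega)|^{-2}\mathrm d\omega=\infty$.

(a) For stable $v$, Plancherel's theorem gives
$$\Gamma(v)=\frac v\pi\int_{-\infty}^\infty\frac{\mathrm d\omega}{|\chi(i\omega)|^2}<\infty. \tag{5}$$
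Conversely, if $y\in L^2$, then $1/\chi$ is analytic for $\mathrm{Re}\,s>0$ and square integrable on the imaginary axis. Hence $v$ is stable. Every zero with $\mathrm{Re}\,s\ge0$ satisfies $|s|\le v$, so openness follows by compactness.

(b) For $\mathrm{Re}\,s\ge0$, we have $|\chi(s)-(s+v)|\le v\bar\tau|s|\le v\bar\tau|s+v|$. This gives stability, and Eq. (5) gives $(1+v\bar\tau)^{-2}\le\Gamma(v)\le(1-v\bar\tau)^{-2}$.

(c) By Hurwitz's theorem, the limiting $\chi$ has no zero with $\mathrm{Re}\,s>0$. It thus has one on the imaginary axis, and Fatou's lemma applies to Eq. (5). $\square$

The error floor is therefore
$$\lim_{t\to\infty}\mathbb E\{x(t)^2\}=\frac{\sigma^2}{2v}\,\Gamma(v),$$
and $\Gamma=1$ without staleness. By rescaling time, $\Gamma$ depends only on the distribution of $v\tau$.

## III. A Distribution-Free Analysis of the Error Floor

In this section, we derive a differential inequality for $\Gamma$ that involves the staleness only through its mean. The gain $v$ is assumed stable in Subsections III-A and III-B.

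### A. A Maximum Principle for the Covariance

Define
$$R(t)=\int y(s)\,y(s+t)\,\mathrm ds,\qquad g(t)=(AR)(t)=\int y(s)\,(Ay)(s+t)\,\mathrm ds. \tag{6}$$
Thus $\sigma^2R$ is the stationary covariance of Eq. (3). Both functions are continuous and vanish at infinity, and $R$ is even. No nonzero shift of $y$ equals $\pm y$, so the Cauchy–Schwarz inequality gives
$$|R(t)|<R(0)\quad\text{for }t\ne0. \tag{7}$$
From $y'=-vAy$ and $\int_0^\infty yy'=-\frac12$, we obtain the usual covariance equations (cf. [10], [18]):
$$R'(t)=-v\,g(t)\ \text{ for }t>0,\qquad g(0)=\frac1{2v},\qquad R(0)=\frac{\Gamma(v)}{2v}. \tag{8}$$

**Lemma 2.** For every $t\ge0$,
$$R(t)^2+g(t)^2\le R(0)^2+g(0)^2=\frac{1+\Gamma(v)^2}{4v^2}. \tag{9}$$

*Proof:* By Eq. (8) and evenness, $R$ is Lipschitz and has one-sided derivatives everywhere, with $|R'_\pm(t)|=v\,|g(|t|)|$. By dominated convergence, $g$ has one-sided derivatives $g'_\pm=AR'_\pm$. Hence
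$$|g'_\pm(t)|\le v\,\mathbb E\big\{|g(|t-\tau|)|\big\}. \tag{10}$$

Fix $c\in(0,1)$, and let $M$ be the maximum of $Q=R^2+cg^2$ on $[0,\infty)$. Suppose that $M>Q(0)$. Then $M$ is attained at some $t>0$, and $g(t)\ne0$ by Eq. (7). At this point,
$$Q'_\pm(t)=2g(t)\big(c\,g'_\pm(t)-vR(t)\big),\qquad Q'_+(t)\le0\le Q'_-(t).$$
So $vR(t)$ lies between $c\,g'_-(t)$ and $c\,g'_+(t)$. By Eq. (10) and Jensen's inequality,
$$R(t)^2\le c^2\,\mathbb E\{g(|t-\tau|)^2\}.$$
Also, $g(t)^2\le\mathbb E\{R(|t-\tau|)^2\}$ because $g=AR$. Therefore
$$M=R(t)^2+c\,g(t)^2\le c\,\mathbb E\{Q(|t-\tau|)\}\le cM,$$
which is impossible. Hence $Q\le Q(0)$, and we let $c\to1$. $\square$

*Remark:* Eq. (9) has the form of the Duffin–Schaeffer inequality for entire functions of exponential type [19]. That inequality does not apply to $R$, which has a corner at the origin. The term $g(0)^2$ accounts for the corner.

### B. The Sensitivity of the Error Floor

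**Lemma 3.** On the set of stable gains, $\Gamma$ is continuously differentiable, and
$$\Gamma'(v)=4v^2\,\mathbb E\Big\{\int_0^\tau R(\tau-u)\,g(u)\,\mathrm du\Big\}. \tag{11}$$

*Proof:* Near a stable gain, $|\chi(i\omega)|$ is bounded below by a fixed multiple of $1+|\omega|$. We may thus differentiate $R(0)=\frac1{2\pi}\int|\chi(i\omega)|^{-2}\mathrm d\omega$ under the integral sign, and the derivative is continuous. The derivative of $1/\chi$ in $v$ is $-\mathbb E\{e^{-s\tau}\}/\chi^2$, which is the transform of $-y*Ay$. By Plancherel's theorem,
$$\frac{\mathrm dR(0)}{\mathrm dv}=-2\int(y*Ay)(t)\,y(t)\,\mathrm dt=-2\int_0^\infty(Ay)(s)\,R(s)\,\mathrm ds. \tag{12}$$

Let $R_+=R\cdot\mathbf 1_{[0,\infty)}$, and let $\alpha(u)=\mathbb E\{R(\tau-u)\mathbf 1\{\tau>u\}\}$ for $u\ge0$. The function $\alpha$ is integrable, since $|\alpha|\le R(0)\bar F$. As $R$ is even, Eq. (8) reads $R_+'=-vAR_+-v\alpha$. By Eq. (4),
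$$R_+(s)=R(0)\,y(s)-v\int_0^\infty\alpha(u)\,y(s-u)\,\mathrm du .$$
We insert this into Eq. (12) and use $\int(Ay)(s)\,y(s-u)\,\mathrm ds=g(u)$. This gives
$$\frac{\mathrm dR(0)}{\mathrm dv}=-2R(0)g(0)+2v\int_0^\infty\alpha(u)g(u)\,\mathrm du .$$
Since $\Gamma=2vR(0)$ and $g(0)=1/(2v)$, it follows that $\Gamma'=4v^2\int_0^\infty\alpha g$. This is Eq. (11). $\square$

### C. The Error Floor Given the Mean Staleness

We can now state the main result, in which $\arctan\infty=\pi/2$.

**Theorem 1.** Under Assumption 1, for all $v,v'\ge0$,
$$\big|\arctan\Gamma(v)-\arctan\Gamma(v')\big|\le\frac{\bar\tau}2\,|v-v'|. \tag{13}$$
In particular, if $0<v\bar\tau<\pi/2$, then $v$ is stable and
$$\boxed{\ \Gamma(v)\le\tan\Big(\frac\pi4+\frac{v\bar\tau}2\Big)=\frac{1+\sin v\bar\tau}{\cos v\bar\tau}.\ } \tag{14}$$
Equality holds in Eq. (14) if and only if $\tau=\bar\tau$ almost surely.

*Proof:* Let $v$ be stable. We apply $2|ab|\le a^2+b^2$ to Eq. (11), substitute $u\mapsto\tau-u$ in the first square, and use Lemma 2:
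$$|\Gamma'(v)|\le2v^2\,\mathbb E\Big\{\int_0^\tau\big(R(u)^2+g(u)^2\big)\mathrm du\Big\}\le\frac{\bar\tau}2\big(1+\Gamma(v)^2\big). \tag{15}$$
Hence $\Theta=\arctan\Gamma$ satisfies $|\Theta'|\le\bar\tau/2$ on the open set of stable gains. By Lemma 1, $\Theta$ is continuous on $[0,\infty)$ and equals $\pi/2$ at every unstable gain. This proves Eq. (13). Since $\Theta(0)=\pi/4$, Eq. (14) follows.

Suppose that $\tau$ is constant. Then $g(u)=R(\tau-u)$, and Eq. (8) gives $R'=-vg$ and $g'=vR$ on $(0,\tau)$. So $R^2+g^2$ is constant there, and $\Gamma'=\bar\tau(1+\Gamma^2)/2$. Thus Eq. (14) holds with equality.

Conversely, equality in Eq. (14) forces $\Theta'=\bar\tau/2$ on $(0,v]$. The first step of Eq. (15) then loses nothing, so
$$\mathbb E\Big\{\int_0^\tau\big(R(\tau-u)-g(u)\big)^2\mathrm du\Big\}=0 .$$
Since $\bar\tau>0$, there is a $t>0$ such that $R(t-u)=g(u)$ on $[0,t]$. Taking $u=t$ gives $R(0)=\mathbb E\{R(t-\tau)\}$. By Eq. (7), $\tau=t$ almost surely. $\square$

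The next corollary shows that the mean gives no further information.

**Corollary 1.** Fix $v$ and $\bar\tau$ with $0<v\bar\tau<\pi/2$. As $\tau$ ranges over all distributions with mean $\bar\tau$, the values of $\Gamma(v)$ form exactly the interval $\big(1,\tan(\pi/4+v\bar\tau/2)\big]$.

*Proof:* By Eqs. (7) and (8), $\Gamma=R(0)/\mathbb E\{R(\tau)\}>1$. Now let $\tau$ equal $\bar\tau/p$ with probability $p$, and zero otherwise. By Theorem 1 and Eq. (5), $\Gamma$ is finite and continuous in $p\in(0,1]$, and it attains the upper endpoint at $p=1$. For $p<1/2$, we have $|\chi(i\omega)|\ge(1-2p)|i\omega+v|$. Hence $\Gamma\le(1-2p)^{-2}$, which tends to one as $p\to0$. $\square$

*Remark:* The analysis of Gaussian staleness is left as future work in [9]. If $\tau$ is the positive part of a $\mathcal N(\vartheta,\varsigma^2)$ variable with $\vartheta\ge0$, then $\bar\tau\le\vartheta+\varsigma/\sqrt{2\pi}$. Eq. (14) thus gives an explicit bound on the error floor whenever $v(\vartheta+\varsigma/\sqrt{2\pi})<\pi/2$.

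*Remark:* A staleness-aware learning rate changes the drift to $-v\,\mathbb E\{\lambda(\tau)x(t-\tau)\}$, where $\lambda\ge0$ is normalized so that $\mathbb E\{\lambda(\tau)\}=1$. This is Eq. (3) with a reweighted distribution. Theorem 1 applies with $\bar\tau$ replaced by $\mathbb E\{\lambda(\tau)\tau\}$.

## IV. Error Floors and Parameter Optimization for Distributed SGD

In the algorithm, random staleness is itself a source of noise, and this noise grows with the iterate. In this section, we take it into account and then present the design criteria.

### A. ASGD with Poisson Gradient Arrivals

We first adopt the Poisson model of the aggregated arrivals from [9]. Gradients arrive at the points $S_j$ of a Poisson process with rate $\nu$. Their wall-clock delays are i.i.d. copies $T_j$ of $T$, independent of the arrivals. The mean step staleness is $m=\nu\,\mathbb E\{T\}$. With $\mathbf x(t)=\mathbf x_0$ for $t\le0$, the update is
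$$\mathbf x(S_j)=\mathbf x(S_j^-)-\eta(\mathbf V\mathbf z_j+\mathbf w_j),\qquad \mathbf z_j=\mathbf x\big((S_j-T_j)^-\big).$$

Here the gradient noise may depend on the state. Given the timing and the earlier noises, $\mathbf w_j$ has mean zero, and its $i$th entry has variance $\sigma_i^2+\sum_kb_{ik}z_{j,k}^2$, in which $\sigma_i>0$ and $b_{ik}\ge0$. Let $\mathbf s=(\sigma_1^2,\dots,\sigma_N^2)^T$ and $\mathbf C=\mathbf V^2+(b_{ik})$. Define
$$\Gamma_i^*=\tan\Big(\frac\pi4+\frac{\eta v_im}2\Big),\qquad \mathbf D^*=\mathrm{diag}\Big(\frac{\eta\Gamma_i^*}{2v_i}\Big).$$

**Theorem 2.** Fix $\eta$, $\nu$, and $m>0$. The second moments of $\mathbf x(t)$ stay bounded for every delay distribution with $\nu\,\mathbb E\{T\}=m$ if and only if $\eta v_Nm<\pi/2$ and the spectral radius of $\mathbf D^*\mathbf C$ is less than one. In that case, for each $i$,
$$\lim_{t\to\infty}\mathbb E\{x_i(t)^2\}\le\big[(\mathbf I-\mathbf D^*\mathbf C)^{-1}\mathbf D^*\mathbf s\big]_i, \tag{16}$$
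with equality if and only if $T$ is constant.

*Proof:* See Appendix A. $\square$

*Remark:* With additive noise, the right-hand side of Eq. (16) is $\eta\sigma_i^2\Gamma_i^*/\big(v_i(2-\eta v_i\Gamma_i^*)\big)$.

For least squares with regressors $\mathcal N(0,\mathbf V)$ and independent label noise of variance $\sigma_e^2$, we have $C_{ik}=2v_i^2\mathbf 1\{i=k\}+v_iv_k$ and $\sigma_i^2=\sigma_e^2v_i$. Under the conditions of the theorem, the largest limiting excess mean-square error $\mathbb E\{\mathbf x^T\mathbf V\mathbf x\}$ is then
$$\frac{\sigma_e^2\,\rho}{1-\rho},\qquad \rho=\sum_{i=1}^N\frac{\eta v_i\Gamma_i^*}{2(1-\eta v_i\Gamma_i^*)} .$$
This is the classical formula for the least-mean-squares filter [20], with $\eta v_i$ replaced by $\eta v_i\Gamma_i^*$.

### B. ASGD with Independent Step Staleness

Next, we consider Eq. (2) with i.i.d. step staleness, as in [6].

**Theorem 3.** Let the $\breve\tau_n$ be i.i.d. nonnegative integers with mean $m$, and let $\eta v(m+3)<\pi/2$. Then
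$$\limsup_{n\to\infty}\mathbb E\{x[n]^2\}\le\frac{\eta\breve\sigma^2}{2v}\tan\Big(\frac\pi4+\frac{\eta v(m+3)}2\Big). \tag{17}$$
If $m$ is a positive integer and $\breve\tau_n\equiv m$, the limit is at least the right-hand side of Eq. (17) with $m+3$ replaced by $m+\frac12$.

*Proof:* See Appendix B. $\square$

Thus the worst case is determined to within $2.5$ steps of mean staleness. The theorem requires neither bounded staleness nor a finite second moment.

### C. Pure ASGD with a Fixed Pool of Workers

In pure ASGD, $K$ workers start from $x_0$ at time zero, and each fetches the model immediately after its own update. Simultaneous updates are processed in a fixed order. The step staleness values are now dependent. Let $\hat x(t)$ be the iterate at wall-clock time $t$.

*Assumption 2:* All computation times are i.i.d. copies of a non-lattice variable $T\in[t_0,t_1]$, where $0<t_0<t_1<\infty$. The time unit is chosen so that $\mathbb E\{T\}=1$.

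**Theorem 4.** Let Assumption 2 hold, and let $\eta$ depend on $K$ so that $\eta vK\to a\in(0,\pi/2)$. Let $\Gamma_T(a)$ be the inflation factor for gain $a$ and staleness $T$. Then
$$\lim_{K\to\infty}\limsup_{t\to\infty}\Big|\frac{2v}{\eta\breve\sigma^2}\,\mathbb E\{\hat x(t)^2\}-\Gamma_T(a)\Big|=0,$$
and $\Gamma_T(a)<\tan(\pi/4+a/2)$.

*Proof:* See Appendix C. $\square$

*Remark:* Equal deterministic computation times give the constant step staleness $K-1$. By Theorem 3, their inflation factor tends to $\tan(\pi/4+a/2)$. Hence, at the same throughput and learning rate, every distribution in Assumption 2 has a strictly lower error floor than deterministic timing once $K$ is large.

### D. Choosing the Number of Workers and the Learning Rate

For ASGD with group size $B$, the SDDE model of [9] has $\bar\tau=\eta(K-B)$. Theorem 1 gives the following criteria.

**Corollary 2.** In the SDDE model, the following hold.

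(a) Let $\gamma>1$. The inflation factor is at most $\gamma$ in every coordinate, for every staleness distribution with mean $\eta(K-B)$, if and only if
$$K\le B+\frac{2\arctan\gamma-\pi/2}{\eta v_N}.$$

(b) Fix a step staleness distribution with mean $m$. Suppose that a coordinate with eigenvalue $v$ has inflation factor $\Gamma<\infty$ at learning rate $\eta$. Then it is stable at every learning rate $\eta'>0$ with
$$vm\,|\eta'-\eta|<2\arctan(1/\Gamma).$$

*Proof:* In (a), sufficiency is Eq. (14). Necessity follows from constant staleness, which attains Eq. (14) for $v\tau<\pi/2$ and is unstable otherwise [21]. For (b), apply Eq. (13) to the staleness $\breve\tau$ and the gains $\eta v$ and $\eta'v$. $\square$

## V. Numerical Results

In this section, we compare Eq. (14) with two distributions whose error floors have closed forms. The values below are evaluations of these formulas rather than simulations.

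Exponential staleness corresponds to memoryless workers. Here $1/\chi(s)=(1+\bar\tau s)/(\bar\tau s^2+s+v)$, and Eq. (5) gives $\Gamma=1+v\bar\tau$.

Uniform staleness on $[0,2\bar\tau]$ is the model of event-triggered SGD in [9]. Eq. (8) gives $R''(t)=-\frac v{2\bar\tau}\big(R(t)-R(2\bar\tau-t)\big)$ on $(0,2\bar\tau)$. Splitting $R$ into its even and odd parts about $\bar\tau$ yields $R(t)=g(0)-c\sin k(t-\bar\tau)$, in which $k=\sqrt{v/\bar\tau}$. The condition $R'(0^+)=-\frac12$ determines $c$, and
$$\Gamma=1+\sqrt{v\bar\tau}\,\tan\sqrt{v\bar\tau}.$$

**Table I.** The inflation factor $\Gamma$.

| $v\bar\tau$ | Exponential | Uniform | Constant (worst case) |
|---|---|---|---|
| $1/e$ | 1.368 | 1.421 | 1.457 |
| $1$ | 2.000 | 2.557 | 3.408 |
| $1.5$ | 2.500 | 4.397 | 28.24 |

The first row corresponds to the number of workers $K^*=1+1/(e\eta v)$ recommended in [9]. Within the SDDE model, that choice raises the error floor along this eigenvector by less than 46% for every staleness distribution.

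The last row shows that the shape of the distribution matters greatly near the threshold. It also illustrates Corollary 2(b). A measured value $\Gamma=4.397$ at $v\bar\tau=1.5$ certifies stability up to $v\bar\tau=1.94$, beyond the value $\pi/2$ that the mean alone can certify.

## VI. Conclusion

We have shown that, among all staleness distributions with a given mean, constant staleness gives the largest error floor in the SDDE model of ASGD. The comparison follows from a Lipschitz law for the arctangent of the inflation factor. It remains exact for Poisson gradient arrivals, holds up to a bounded shift of the mean for independent step staleness, and holds asymptotically for a fixed pool of workers.

All results concern quadratic objectives, and the shift in Theorem 3 is not claimed to be optimal. Two questions remain open. The first is the sharp bound when the drift also contains a prescribed undelayed term, as in [12]. The second is the extension to non-quadratic objectives.

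## Appendix A: Proof of Theorem 2

In this appendix, $A$ averages over $T$. Let $y_i$ and $\Gamma_i$ be the fundamental solution and the inflation factor for gain $\nu\eta v_i$ and staleness $T$. Let $P_i(t)=\mathbb E\{x_i(t)^2\}$. These moments are locally bounded, because they grow at most geometrically with the number of arrivals, which has all exponential moments.

Compensating the jumps gives $\mathrm dx_i=-\nu\eta v_i(Ax_i)\,\mathrm dt+\mathrm dM_i$. Here $M_i$ is a martingale whose expected quadratic variation has density $\nu\eta^2[\mathbf s+\mathbf C\,A\mathbf P]_i$. By variation of constants and the martingale isometry,
$$P_i(t)=x_{d,i}(t)^2+\nu\eta^2\int_0^ty_i(t-u)^2\,\big[\mathbf s+\mathbf C\,(A\mathbf P)(u)\big]_i\,\mathrm du, \tag{18}$$
in which $x_{d,i}$ is the deterministic part. The kernel $\nu\eta^2y_i^2$ has mass $\eta\Gamma_i/(2v_i)$. Let $\mathbf D$ be the diagonal matrix of these masses.

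Assume the two conditions of the theorem. By Theorem 1, $\mathbf D\le\mathbf D^*$, so $\mathbf D\mathbf C$ also has spectral radius less than one. Both $x_{d,i}$ and the contribution of negative times to $A\mathbf P$ tend to zero. Thus Eq. (18) is a renewal equation on $[0,\infty)$. Its kernel is nonnegative with total mass $\mathbf D\mathbf C$, and its forcing term is bounded and tends to $\mathbf D\mathbf s$. Iterating the equation and using dominated convergence, we obtain
$$\mathbf P(t)\to\sum_{n\ge0}(\mathbf D\mathbf C)^n\mathbf D\mathbf s .$$
Every term is nondecreasing in $\mathbf D$, which proves Eq. (16). If $T$ is constant, then $\mathbf D=\mathbf D^*$. Otherwise, by Theorem 1, every entry of the term $n=0$ is strictly smaller.

For necessity, let $T$ be constant and $\mathbf P$ bounded. By Eq. (18), each $\Gamma_i$ is finite. So $\eta v_Nm<\pi/2$ by [21], and $\mathbf D=\mathbf D^*$. By Fatou's lemma, the entrywise lower limit $\boldsymbol\ell$ of $\mathbf P$ satisfies $\boldsymbol\ell\ge\mathbf D^*\mathbf s+\mathbf D^*\mathbf C\boldsymbol\ell$. Hence $\boldsymbol\ell>0$ and $\mathbf D^*\mathbf C\boldsymbol\ell<\boldsymbol\ell$ in every entry, so the spectral radius is less than one. $\square$

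## Appendix B: Proof of Theorem 3

Let $h=\eta v$, so that $h<1$, and let $A$ average over $\breve\tau$. Define $y[n]=0$ for $n<0$, $y[0]=1$, and $y[n+1]=y[n]-h(Ay)[n]$ for $n\ge0$. The generating function of $y$ is $1/\chi$, where $\chi(z)=1-z+hz\,\mathbb E\{z^{\breve\tau}\}$. Call $h$ stable if $\chi$ has no zero in $|z|\le1$. In that case $y$ is summable by Wiener's lemma.

For stable $h$, put
$$R[k]=\sum_ny[n]y[n+k],\quad g=AR,\quad U=2hR[0],\quad G=\sum_n(Ay)[n]^2\le R[0].$$
We have $R[k+1]=R[k]-hg[k]$ for $k\ge0$. Summing $y[n+1]^2-y[n]^2$ over $n\ge0$ gives the first identity below, and the recursion for $y$ gives the second:
$$g[0]=\frac1{2h}+\frac{hG}2,\qquad g[-1]=g[0]-hG. \tag{19}$$

*Step 1: The maximum principle.* We claim that, for $k\ge0$,
$$Q[k]:=g[k]^2+R[k]R[k+1]\le\max\{Q[0],R[0]^2\}. \tag{20}$$
Choose $\omega\in(0,\pi/2)$ with $H=2\sin(\omega/2)>h$. The form $q(a,b)=(a-b)^2/H^2+ab$ is positive definite. Solving a quadratic equation in $b$ shows that
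$$q(\cos\phi,b)\le\cos^2\tfrac\omega2\iff b\text{ lies between }\cos(\phi-\omega)\text{ and }\cos(\phi+\omega), \tag{21}$$
with strict inequality exactly in the interior.

The sequence $q(R[k],R[k+1])$ is symmetric under $k\mapsto-k-1$ and vanishes at infinity. Let $M$ be its maximum. By convexity, $q(g[j],g[j+1])\le M$ for all $j$.

Suppose that $M$ exceeds both $q(R[0],R[1])$ and $R[0]^2$. Then $M$ is attained at some $k\ge1$. After multiplying $R$ and $g$ by a nonzero constant, we may assume that $M=\cos^2(\omega/2)$ and
$$R[k]=\cos(\psi-\tfrac\omega2),\qquad R[k+1]=\cos(\psi+\tfrac\omega2),\qquad\psi\in[0,\pi].$$
Both values have modulus at most $|R[0]|<\cos(\omega/2)$, so $\omega<\psi<\pi-\omega$. By Eq. (21),
$$R[k-1]\le\cos(\psi-\tfrac{3\omega}2),\qquad R[k+2]\ge\cos(\psi+\tfrac{3\omega}2).$$
For $\tilde g=(h/H)g$, the recursion for $R$ now gives
$$\tilde g[k]=\sin\psi,\qquad\tilde g[k-1]\le\sin(\psi-\omega),\qquad\tilde g[k+1]\le\sin(\psi+\omega).$$
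However, $q(\tilde g[k],\tilde g[k\pm1])\le(h/H)^2M<M$. By Eq. (21), both $\tilde g[k-1]$ and $\tilde g[k+1]$ strictly exceed the smaller of $\sin(\psi\pm\omega)$. This is a contradiction. Letting $H\downarrow h$ proves Eq. (20).

Further, $Q[0]=R[0]^2+g[0](g[0]-hR[0])$. By Eq. (19), $0<g[0]\le\frac1{2h}+\frac h2R[0]$, so the last product is at most $1/(4h^2)$. Hence
$$4h^2Q[k]\le1+U^2,\qquad k\ge0. \tag{22}$$

*Step 2: The differential inequality.* Let $\alpha[u]=\mathbb E\{R[\breve\tau-u]\mathbf 1\{\breve\tau>u\}\}$ and $J=\sum_{u\ge0}\alpha[u]g[u]$. As in Lemma 3,
$$\frac{\mathrm dR[0]}{\mathrm dh}=-2\sum_{s\ge0}(Ay)[s]\,R[s+1],\qquad R[s+1]=R[0]\,y[s+1]-h\sum_{u\ge0}\alpha[u]\,y[s-u].$$
Therefore $\mathrm dR[0]/\mathrm dh=-2R[0]g[-1]+2hJ$. By Eq. (19),
$$U'=2h^2R[0]G+4h^2J\le\tfrac12U^2+4h^2J .$$
For $u\ge0$, we have
$$Q[u]=g[u]^2+R[u+1]^2+h\,g[u]R[u+1]\ge\big(1-\tfrac h2\big)\big(g[u]^2+R[u+1]^2\big).$$
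Together with Eq. (22), this gives
$$J\le\frac12\,\mathbb E\Big\{\sum_{u=0}^{\breve\tau-1}\big(R[u+1]^2+g[u]^2\big)\Big\}\le\frac m{2-h}\cdot\frac{1+U^2}{4h^2}.$$
Thus $(\arctan U)'\le\frac12+\frac m{2-h}$ at every stable $h<1$.

Let $\chi_0(z)=1-(1-h)z$. On the closed unit disk, $|\chi-\chi_0|\le hm|1-z|\le2hm|\chi_0|$. So small $h$ are stable, and $U(0^+)=1$. The stable set is open, and $\chi$ is Lipschitz on the unit circle. The argument of Lemma 1(c) therefore shows that $U\to\infty$ at the first unstable $h$. Before that point, as long as $h(m+3)<\pi/2$,
$$\arctan U\le\frac\pi4+\frac h2+m\log\frac2{2-h}\le\theta:=\frac\pi4+\frac{h(m+2)}2 .$$
Here we used $\log\frac2{2-h}\le\frac h2+\frac{h^2}4$ and $mh<2$. Since $\theta<\pi/2$, every $h$ in this range is stable and satisfies the bound.

*Step 3: The second moment.* Write Eq. (2) as $x[n+1]=x[n]-h(Ax)[n]+\xi_n$, and let $P[n]=\mathbb E\{x[n]^2\}$. The $\xi_n$ are martingale differences with $\mathbb E\{\xi_n^2\}\le h^2(AP)[n]+\eta^2\breve\sigma^2$. Also,
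$$P[n]=x_d[n]^2+\sum_{j=0}^{n-1}y[n-1-j]^2\,\mathbb E\{\xi_j^2\},$$
where the deterministic part $x_d[n]$ tends to zero. Since $\cot'\le-1$,
$$\frac1U-\frac h2\ge\cot\theta-\frac h2\ge\cot\Big(\theta+\frac h2\Big)>0 .$$
Hence $h^2R[0]<1$, and $P$ is bounded by induction. Taking upper limits gives
$$\limsup_nP[n]\le\frac{\eta^2\breve\sigma^2R[0]}{1-h^2R[0]}=\frac{\eta\breve\sigma^2}{2v}\Big(\frac1U-\frac h2\Big)^{-1},$$
which proves Eq. (17).

*Step 4: Constant staleness.* If $\breve\tau_n\equiv m\ge1$, then $G=R[0]$ and $P[n]\to\eta^2\breve\sigma^2R[0]$. For $0\le k\le m$,
$$R[k+1]-R[k]=-hR[m-k]. \tag{23}$$
It follows that $R[k+1]-2R[k]+R[k-1]=-h^2R[k]$ for $1\le k\le m$. Write $h=2\sin(\omega/2)$. Then $R[k]$ is proportional to $\cos(\phi+k\omega)$ for $0\le k\le m+1$. Substitution into Eq. (23) gives $\phi\equiv\pi/4-(2m+1)\omega/4$ modulo $\pi$. Eq. (19) becomes $2R[0]\tan\phi\sin\omega=1$, so
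$$U=\frac h{\sin\omega}\tan\Big(\frac\pi4+\frac{(m+\frac12)\,\omega}2\Big).$$
Finally, $\sin\omega\le h\le\omega\le h+h^2$, and so $(m+\frac12)\omega<(m+3)h<\pi/2$. The lower bound follows. $\square$

## Appendix C: Proof of Theorem 4

Let $h=\eta v$, and let $A$ and $y$ correspond to gain $a$ and staleness $T$. By Theorem 1, $a$ is stable and $\Gamma_T(a)<\tan(\pi/4+a/2)$. Below, $C$ and $c$ are positive constants independent of $K$.

The state consists of the global model and the $K$ models held by the workers, with the maximum norm. Let $\Phi(t,s)$ be the noise-free linear map produced by the updates in $(s,t]$. Each update has norm at most $1+h$, and an interval of length $\ell$ contains at most $K(1+\ell/t_0)$ updates. Hence
$$\|\Phi(t,s)\|\le Ce^{C(t-s)}. \tag{24}$$
For a window $(s,s+\ell]$, let $\mu_s=K^{-1}\sum_j\delta_{(S_j-s,\,T_j)}$. The sum runs over the updates in the window, with arrival times $S_j$ and computation times $T_j$. Let $\mu$ be the product of Lebesgue measure on $[0,\ell]$ and the distribution of $T$.

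*Step 1: Regular windows contract.* Take any sequence of realizations with $K\to\infty$, $\mu_s\to\mu$ weakly, and states of norm at most one at time $s$. The noise-free paths $u\mapsto\hat x(s+u)$ are uniformly bounded. Their variation on an interval is at most $C$ times its $\mu_s$-mass. Hence a subsequence converges uniformly to a continuous function $\varphi$, which we extend by zero to negative times.

An update with $T_j<S_j-s$ uses the value $\varphi(S_j-s-T_j)+o(1)$. Every other update uses an entry of the initial state and occurs by time $s+t_1$. The boundary between these two cases is $\mu$-null. Passing to the limit gives $\varphi'=-a(A\varphi+\beta)$, where $|\beta|\le\mathbf 1_{[0,t_1]}$. By Eq. (4),
$$|\varphi(u)|\le|y(u)|+a\int_0^{t_1}|y(u-r)|\,\mathrm dr .$$
Choose $\ell>t_1$ so that this is at most $1/8$ on $[\ell-t_1,\ell]$. All models held at the end of the window were fetched during that period. Therefore there is a weak neighborhood $\mathcal U$ of $\mu$ such that $\|\Phi(s+\ell,s)\|\le1/4$ whenever $\mu_s\in\mathcal U$ and $K$ is large.

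*Step 2: Windows are regular with high probability.* Let $\mathcal F_t$ contain the start times and durations of all computations begun by time $t$. Given $\mathcal F_{s-r}$, the workers are independent renewal processes, each of which renews within time $t_1$.

By the key renewal theorem [22, Ch. XI], the conditional mean of $\int\psi\,\mathrm d\mu_s$ tends to $\int\psi\,\mathrm d\mu$ as $r\to\infty$, for every continuous $\psi$. The convergence is uniform in the past and in $K$, and the conditional variance is $O(1/K)$. Thus, for each window length and each neighborhood $\mathcal U$, there is an $r$ such that
$$\Pr\{\mu_s\notin\mathcal U\mid\mathcal F_{s-r}\}=O(1/K)\quad\text{uniformly in }s\ge r. \tag{25}$$

*Step 3: Uniform decay.* Take $\ell$ and $\mathcal U$ from Step 1, and an integer $L$ with $(L-1)\ell\ge r$. Divide $(s,t]$ into $n$ windows of length $\ell$ and a remainder. Let $Z_j$ be the norm of $\Phi$ on the $j$th window.

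For large $K$ and $j>L$, Step 1 and Eqs. (24) and (25) show that $Z_j^{2L}$ has conditional mean at most $2^{-2L}$, given the past up to the end of window $j-L$. Hölder's inequality over the $L$ residue classes of $j$ gives $\mathbb E\{\prod_jZ_j^2\}\le C4^{-n}$. Consequently, for all large $K$,
$$\mathbb E\{\|\Phi(t,s)\|^2\}\le Ce^{-c(t-s)}. \tag{26}$$

*Step 4: The error floor.* Let $Y_j(t)$ be the response of the global model at time $t$ to a unit perturbation of the $j$th update. The gradient noises are independent of the timing, so
$$\mathbb E\{\hat x(t)^2\}=\epsilon(t)+\eta^2\breve\sigma^2K\;\mathbb E\Big\{\frac1K\sum_{S_j\le t}Y_j(t)^2\Big\}.$$
Here $\epsilon(t)$ is the contribution of $x_0$, which tends to zero by Eq. (26). By Eqs. (24) and (26), the updates with $S_j\le t-n$ contribute at most $Ce^{-cn}$ to the last expectation.

For the other updates, we apply the argument of Step 1 within the window $(t-n,t]$. A perturbation initially affects only one held model, so $\beta=0$. Thus $Y_j(t)-y(t-S_j)\to0$ uniformly in $j$ whenever $\mu_{t-n}\to\mu$. By Eqs. (24) and (25), the contribution of these updates tends to $\int_0^ny^2$ as $K,t\to\infty$.

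Letting $n\to\infty$, the expectation tends to $\Gamma_T(a)/(2a)$. Since $\eta vK\to a$, the theorem follows. $\square$
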